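# A square-root barrier for network structure learning under uncertain interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard interventions refine the Markov equivalence class of a Gaussian Directed Acyclic Graph (DAG). We ask how many experiments can be analysed together before ignorance of their targets destroys this refinement. We consider a fixed DAG with generic parameters and $K$ datasets of size $m$, with $K$ polynomial in $m$. Most datasets are unperturbed, and at most $r$ undergo zero-mean hard interventions with variances drawn from a bounded, compactly supported density. Suppose that the essential graph has a nontrivial chain component without parents, and that the density is bounded below near the marginal variances. Then the interventional equivalence class can be estimated consistently, uniformly over the targets, if and only if $r=o(\sqrt m)$. For other graphs, or with known targets, this restriction disappears.

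For $r=o(\sqrt{m/\log m})$ we also obtain an expansion of the joint posterior of Castelletti and Peluso (2023). With fixed hyperparameters, asymptotic score equivalence holds for $K=o(\sqrt{m/\log m})$ and graph consistency for $K=o(\sqrt{m\log m})$. Neither order can be improved. Beyond the second, the posterior can concentrate on DAGs that are wrong on every pair of nodes, even if no intervention took place. Shrinking the prior scale with $K$ removes both thresholds and brings the posterior within a factor $\sqrt{\log m}$ of the barrier.

*Keywords:* DAG-Wishart prior; Incidental parameters; Interventional data; Minimax lower bound.

## 1 Introduction

### 1.1 Motivation and framework

A drug screen yields one dataset per compound. Many compounds do nothing, and the others act on unknown variables. Castelletti and Peluso (2023), henceforth CP, analyse such data through a posterior on a Gaussian DAG and on the intervention targets of all datasets.

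Their theory has two conditional parts. Targets are identified given the graph, and the Markov equivalence class is identified given the targets. The second part requires interventional observations to be a vanishing fraction of the sample. With datasets of equal size, this allows an actual intervention only if the number of datasets diverges. We determine how far the conditioning can be removed in this regime, both for their posterior and for any procedure.

The obstruction comes from source nodes. An intervention on a source deletes no edge and shows only through a change of variance, which $m$ observations resolve to order $m^{-1/2}$. Among $\sqrt m$ experiments, accidental agreements of this size begin to occur.

### 1.2 Related works

Hauser and Bühlmann (2012, 2015) characterize and consistently estimate the interventional equivalence class when targets are known. For two nodes and a known target, Lungu et al. (2026) prove exponential posterior concentration. Squires et al. (2020) show that, with observational data and faithfulness conditions, unknown targets leave the identifiable class unchanged. Mascaro and Castelletti (2023) extend this to general interventions and construct score-equivalent priors, while Gamella et al. (2022) treat noise interventions. Kumar et al. (2024) learn unlabelled mixtures with a fixed number of components. These guarantees concern a fixed collection of experiments. At the population level, Perry et al. (2022) show that further environments improve identifiability.

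Eaton and Murphy (2007) and Hägele et al. (2023) also place priors on targets, and Xu et al. (2026) optimize a penalized likelihood for the model studied here. We know of no earlier sharp limit on the number of experiments, and of no expansion of the DAG posterior with a growing number of targets summed out.

Several of our ingredients are classical. The interventional variances are incidental parameters (Neyman and Scott, 1948), and Bayes factors can be inconsistent as dimension grows (Berger et al., 2003; Moreno et al., 2010). Local priors reject false alternatives slowly (Johnson and Rossell, 2010), which creates a multiplicity problem (Scott and Berger, 2010). Our lower bound uses the second-moment method of sparse detection (Ingster, 1997). Reisach et al. (2021) document a dependence on marginal variances in other structure learning methods.

### 1.3 Contribution and structure of the paper

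Under the assumptions of Section 2, we (i) characterize the graphs for which unknown targets restrict the number of active experiments, and find the exact order of the restriction; (ii) expand the posterior of CP without conditioning on the targets; (iii) derive sharp thresholds for this posterior, with an example of complete failure.

Section 2 introduces the model. Section 3 treats arbitrary procedures and Section 4 the posterior. Section 5 discusses limitations. All proofs are in the Supplementary Material, which follows the main text.

## 2 Model formulation

### 2.1 Directed acyclic graphs and interventions

Let $\mathcal D_0$ be the true DAG on $V=\{1,\dots,q\}$ and $[\mathcal D_0]$ its Markov equivalence class. For $I\subseteq V$, the DAG $\mathcal D^I$ is obtained from $\mathcal D$ by deleting the edges into $I$. If the true targets $I_1,\dots,I_K$ include the empty set, the interventional equivalence class is (Hauser and Bühlmann, 2012, Theorem 10)

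$$\mathcal E=\{\mathcal D\in[\mathcal D_0]:\ \mathcal D^{I_k}\text{ and }\mathcal D_0^{I_k}\text{ have the same skeleton for all }k\}.$$

We use two standard facts.

* Nodes in one chain component of the essential graph have the same parents there. For any edge $u-v$ of a component, some member of the class gives $u$ no parent within the component and gives $v$ only the parent $u$ within it (Andersson et al., 1997).
* An edge $u\to v$ is covered if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Markov equivalent DAGs are joined by a sequence of covered reversals involving only the edges on which they differ (Chickering, 1995).

A *free root* is a chain component with at least two nodes and no parents. For instance, every connected DAG with $q\ge2$ and no v-structures has one.

### 2.2 Gaussian DAG-models

Let $\mathcal C_{\mathcal D}$ be the set of covariance matrices Markov with respect to $\mathcal D$. For $\Sigma\in\mathcal C_{\mathcal D}$ write $\Sigma^{-1}=\sum_j\theta_j\theta_j^\top$, where $\theta_j$ is supported on $j$ and its parents, $\theta_{jj}>0$, and $\theta_j^\top X$ is the standardized residual of node $j$. An intervention on $j$ replaces $\theta_j$ by $e_j/\sqrt{\phi_j}$, making $X_j$ a parentless $\mathcal N(0,\phi_j)$ variable.

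Let $\Sigma_0$ be the true observational covariance. If $\Sigma_0\in\mathcal C_{\mathcal D}$, let $\theta_j^{\mathcal D}$ be the corresponding vectors, and set

$$A_{\mathcal D}(J)=\sum_{j\notin J}\theta_j^{\mathcal D}\theta_j^{\mathcal D\top},\qquad \mathcal P(\mathcal D,J)=\Big\{A_{\mathcal D}(J)+\sum_{j\in J}\psi_j^{-1}e_je_j^\top:\ \psi_j>0\Big\}.$$

Thus $\mathcal P(\mathcal D,J)$ collects the post-intervention precision matrices for target $J$. We say that $(\mathcal D,J)$ *reproduces* $I$ if $\mathcal P(\mathcal D_0,I)\subseteq\mathcal P(\mathcal D,J)$.

The data $\boldsymbol X$ consist of $K$ independent datasets, each with $m$ i.i.d. centred Gaussian observations, and $n=Km$. Dataset $k$ has precision matrix $\Omega_k=\Sigma_k^{-1}\in\mathcal P(\mathcal D_0,I_k)$. It is *inert* if $I_k=\emptyset$ and *active* otherwise.

### 2.3 Priors

We take the compatible DAG-Wishart prior of CP with their default shape. Independently across nodes,

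$$\sigma_j^2\sim\text{I-Ga}\big((|\mathrm{pa}(j)|+1)/2,\ g/2\big),$$

and the regression coefficients are i.i.d. $\mathcal N(0,\sigma_j^2/g)$ given $\sigma_j^2$. Interventional variances are independent $\text{I-Ga}(1/2,g/2)$. We allow $g$ to vary with $m$, provided $g\ge m^{-C}$ for some $C$ and $g\to g_\infty\in[0,\infty)$. This includes constant $g$ and the choice $g=1/n$ in the simulations of CP.

The prior density of $\log\phi$ at $\log s$ is then $\sqrt g\,\{h(s)+o(1)\}$, locally uniformly, where

$$h(s)=(2\pi s)^{-1/2}e^{-g_\infty/(2s)}.\tag{1}$$

For constant $g$, Propositions 4.1 and 4.2 also hold for any fixed prior under which $\log\phi$ has a positive continuous density, with $h$ redefined accordingly.

The DAG has a fixed positive prior. Targets are i.i.d. across datasets with a fixed positive law $p(I)$ such that $p(\{j\})/p(\emptyset)=\rho$ for every $j$. This covers the Bernoulli and beta-binomial priors of CP with common hyperparameters.

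### 2.4 Asymptotic regime

We fix $q$ and $\Sigma_0$ and let $m\to\infty$. The targets are non-random and may change with $m$.

**(A1)** For some $\delta>0$, $m^\delta\le K\le m^{1/\delta}$. At most $r\le K/(\log m)^4$ datasets are active.

**(A2)** The true interventional variances are i.i.d. from a law $\nu$ with bounded density and compact support in $(0,\infty)$.

**(A3)** $\Sigma_0$ is faithful to $\mathcal D_0$. Moreover, if $\mathcal D,\mathcal D'\in[\mathcal D_0]$ and the matrices $A_{\mathcal D}(I)$ and $A_{\mathcal D'}(J)$ agree off the diagonal, then $\mathcal D^I$ and $\mathcal D'^J$ have the same skeleton.

The bound on $r$ is condition (b) of CP with a logarithmic margin. Assumption (A2) makes the usual "for almost all variances" quantitative, and probabilities refer to both variances and data. Assumption (A3) holds for almost all parameters of $\mathcal D_0$ (Lemma S1).

## 3 Theoretical limits of graph learning

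In this section $r\ge1$ is known. A *design* is a choice of the true DAG within $[\mathcal D_0]$, together with targets of which at most $r$ are non-empty.

**Proposition 3.1.** *Assume (A1)–(A3). In each of the following cases there is an estimator $\widehat{\mathcal E}$, using neither $\Sigma_0$ nor $\nu$, such that $\mathbb P(\widehat{\mathcal E}\ne\mathcal E)\to0$ uniformly over designs:*

1. *the targets are known;*
2. *$[\mathcal D_0]$ has no free root;*
3. *$r=o(\sqrt m)$.*

*Proof.* See Supplementary Material, Section S2.

In case 3 the targets cannot in general all be recovered. The estimator instead discards ambiguous datasets, and retains with high probability one representative of each distinct target. The next result shows that the three cases leave no room for improvement.

**Proposition 3.2.** *Assume (A1)–(A3). Let $u-v$ be an edge of a free root, and let the density of $\nu$ be bounded away from zero near $\Sigma_{0,uu}$ and $\Sigma_{0,vv}$. For $1\le s\le r$ there are two families of designs with the following properties.*

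* *Exactly $s$ datasets have target $\{u\}$ or $\{v\}$, and the other active datasets have target $\{u,v\}$.*
* *Every DAG in $\mathcal E$ contains $u\to v$ in the first family and $v\to u$ in the second.*

*Consider any rule for orienting this edge, even one that knows $\Sigma_0$, $\nu$ and which datasets are active. Its worst-case error probability over the two families is bounded away from zero if $s^2\sqrt m/r=O(1)$, and is at least $1/2-o(1)$ if $s^2\sqrt m/r\to0$.*

*Proof.* See Supplementary Material, Section S2.

Taking $s=1$ and passing to subsequences shows that $r=o(\sqrt m)$ is necessary as well as sufficient for such graphs. Replicating the informative experiment $o(r^{1/2}m^{-1/4})$ times does not help.

The obstruction is statistical. Given the exact distributions, one would almost surely recognize the single-target datasets and orient the edge. With finite samples, an intervention on $\{u,v\}$ whose variance at $u$ falls near $\Sigma_{0,uu}$ imitates an intervention on $v$ alone. The bound applies to every prior, penalty and test.

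## 4 Theoretical properties of the joint posterior

The posterior of CP faces a second limit, which involves the inert datasets as well. Define

$$\beta=\tfrac12\log(m/g),\qquad \lambda=4K\sqrt{g\beta/m}.$$

When $\Sigma_0\in\mathcal C_{\mathcal D}$, let $\mathrm{so}(\mathcal D)$ be the set of nodes that are uncorrelated, under $\Sigma_0$, with all their parents in $\mathcal D$. For $\mathcal D\in[\mathcal D_0]$ these are exactly the sources. Set

$$W(\mathcal D)=\rho\sum_{j\in\mathrm{so}(\mathcal D)}h(\Sigma_{0,jj}),\qquad \Delta(\mathcal D)=W(\mathcal D)-W(\mathcal D_0).$$

Call $\mathcal D$ *admissible* if $\Sigma_0\in\mathcal C_{\mathcal D}$ and each $I_k$ is reproduced by some $(\mathcal D,J)$. Let $J_k$ be such a set of minimum size. Write $t(\mathcal D)=\sum_k|J_k\setminus I_k|$ for the number of extra targets, and $e(\mathcal D)$ for the number of edges of $\mathcal D$ minus that of $\mathcal D_0$.

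**Proposition 4.1.** *Assume (A1)–(A3) and $r=o(\sqrt{m/\log m})$. Let $R(\mathcal D)=\log\{p(\mathcal D\mid\boldsymbol X)/p(\mathcal D_0\mid\boldsymbol X)\}$, with the targets summed out.*

*(a) If $\mathcal D$ is admissible,*

$$R(\mathcal D)=\lambda\{\Delta(\mathcal D)+o_p(1)\}-e(\mathcal D)\log(\sqrt n/g)-t(\mathcal D)\{\beta+O_p(1)\}+O_p(1).$$

*If $\mathcal D\in\mathcal E$, then $e(\mathcal D)=t(\mathcal D)=0$ and the last term is $\log\{p(\mathcal D)/p(\mathcal D_0)\}+o_p(1)$.*

*(b) If $\Sigma_0\in\mathcal C_{\mathcal D}$, then $R(\mathcal D)=\lambda\{\Delta(\mathcal D)+o_p(1)\}+O_p(rm+\log m)$. If in addition $\mathcal D$ is inadmissible and $\lambda=o(m)$, then $R(\mathcal D)\to-\infty$ in probability.*

*(c) If $\Sigma_0\notin\mathcal C_{\mathcal D}$, then $R(\mathcal D)\to-\infty$ in probability.*

*Proof.* See Supplementary Material, Section S3.

The edge and target terms are the usual complexity penalties. The term $\lambda W(\mathcal D)$ is new. An intervention on a source goes unnoticed if its log-variance lies in a window of width $4\sqrt{\beta/m}$ around the natural value. Up to the odds $\rho$, the quantity $\lambda W(\mathcal D)$ is the prior mass of these windows, summed over sources and datasets. The posterior therefore rewards a DAG for the interventions it would render undetectable.

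**Proposition 4.2.** *Under the assumptions of Proposition 4.1, the following hold in probability.*

1. *If $\lambda\to\lambda_\infty<\infty$, the posterior is asymptotically the law on $\mathcal E$ proportional to $p(\mathcal D)e^{\lambda_\infty W(\mathcal D)}$. If $\lambda_\infty=0$, the posterior probability of the true targets $(I_1,\dots,I_K)$ also tends to one.*
2. *If $\lambda=o(\log m)$, then $p(\mathcal E\mid\boldsymbol X)\to1$. If moreover $\lambda\to\infty$, the posterior concentrates on the maximizers of $W$ in $\mathcal E$.*
3. *If $r$ is bounded and $\log m\ll\lambda\ll m$, it concentrates on the maximizers of $W$ among admissible DAGs.*
4. *If $\lambda\gg rm+\log m$, it concentrates on the maximizers of $W$ among all DAGs with $\Sigma_0\in\mathcal C_{\mathcal D}$, whatever the targets.*

*Proof.* See Supplementary Material, Section S4.

The thresholds correspond to the following orders of $K$.

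| Threshold | What can fail beyond it | $g$ constant | $g=1/n$ |
|---|---|---|---|
| $\lambda\asymp1$ | score equivalence | $\sqrt{m/\log m}$ | $m^2/\log m$ |
| $\lambda\asymp\log m$ | recovery of the skeleton | $\sqrt{m\log m}$ | $m^2\log m$ |
| $\lambda\asymp m$ | agreement with a fixed set of experiments | $m^{3/2}/\sqrt{\log m}$ | $m^4/\log m$ |

The first threshold is sharp. For two adjacent nodes with $r=0$ and $h(\Sigma_{0,11})\ne h(\Sigma_{0,22})$, the Bayes factor between the orientations tends to one if and only if $\lambda\to0$. When $\lambda\to\infty$, the posterior becomes certain of a direction that is not identified, and a change of measurement units can reverse its choice.

Part 1 also shows that the compatibility in Proposition 3.3(ii) of CP (January 2022 version) must be read on $\mathcal E$, rather than on all of $[\mathcal D_0]$, when active datasets grow. The next example shows that the second threshold is sharp in order.

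**Proposition 4.3.** *Let $q\ge3$, and let $\mathcal D_0$ have exactly the edges $j\to q$ for $j<q$. Take*

$$X_j\sim\mathcal N\big(0,4(q-1)^2\big)\ \ (j<q),\qquad X_q=\{8(q-1)^3\}^{-1/2}\sum_{j<q}X_j+\mathcal N(0,1/2).$$

*Assume (A1), (A2) and the prior (1) with $g_\infty\le1$. Suppose that either $r=0$ and $\lambda\ge C\log m$ for a sufficiently large constant $C$, or $r$ is bounded and $\lambda/m\to\infty$. Then the posterior concentrates on complete DAGs in which $q$ is the source.*

*Proof.* See Supplementary Material, Section S4.

These DAGs reverse every true edge and contain every false one, so their structural Hamming distance from $\mathcal D_0$ is the maximum possible, $q(q-1)/2$. Yet $\mathcal D_0$ is alone in its Markov class. For $r=0$ the data are simply an observational sample divided into batches. With constant $g$, about $n^{1/3}$ batches suffice, up to logarithmic factors.

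## 5 Discussion

The thresholds in $K$ can be removed. With $g=K^{-2}$ we have $\lambda\to0$ throughout (A1). Proposition 4.2 then gives joint consistency for $\mathcal E$ and the targets, with the prior odds preserved within $\mathcal E$, whenever $r=o(\sqrt{m/\log m})$. For the graphs and variance laws of Proposition 3.2, no method can enlarge this range by more than a factor $\sqrt{\log m}$. The estimator of Proposition 3.1 attains the full range for $\mathcal E$. We do not determine the behaviour of the posterior in the remaining logarithmic window.

Our results concern fixed $q$, equal dataset sizes and zero-mean Gaussian hard interventions. The positive results require most datasets to be inert. The lower bound requires that interventional variances can fall near natural ones, so it does not apply to experiments known to change every targeted variance substantially.

## SUPPLEMENTARY MATERIAL

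### S1 Preliminaries

Write $\ell=\log m$. The constants $c,C>0$ do not depend on $m$ or on the design, and matrix norms are Frobenius norms. Let $S_k$ be the sample second-moment matrix of dataset $k$ and $Z_k=\sqrt m(S_k-\Sigma_k)$.

The $\Sigma_k$ lie in a compact set of positive definite matrices. Hence $\mathbb EZ_k=0$ and $\mathbb E\|Z_k\|^2\le C$. By Bernstein's inequality and (A1), the event

$$G=\{\max_k\|Z_k\|\le C\sqrt\ell\}$$

has probability tending to one. Pathwise bounds below are asserted on $G$.

**Lemma S1.**

*(i) Assumption (A3) holds for almost all parameters of $\mathcal D_0$.*

*(ii) Let $\Sigma_0\in\mathcal C_{\mathcal D}$. If $(\mathcal D,J)$ reproduces $I$, then $J\supseteq I$, $\psi_j=\phi_j$ on $I$, and $\psi_j$ does not depend on $\phi$ for $j\in J\setminus I$. Otherwise one of the following holds:*

* *there is $j\in I\setminus J$, and the $(j,j)$ entry is constant on $\mathcal P(\mathcal D,J)$ but equals a constant plus $1/\phi_j$ on $\mathcal P(\mathcal D_0,I)$;*
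* *$J\supseteq I$, and $\mathcal P(\mathcal D,J)$ is at distance at least $c$ from the elements of $\mathcal P(\mathcal D_0,I)$ with variances in the support of $\nu$.*

*(iii) Under (A3), $\mathcal D\in\mathcal E$ if and only if $\mathcal D\in[\mathcal D_0]$ and $(\mathcal D,I_k)$ reproduces $I_k$ for all $k$. The marginal likelihood given the true targets is constant on $\mathcal E$.*

*Proof.* (i) Faithfulness is generic, and the entries of $A_{\mathcal D}(I)$ are rational in the parameters. Suppose $a-b$ is an edge of $\mathcal D^I$ but not of $\mathcal D'^J$. At a parameter whose only non-zero coefficient is on $a-b$, we have $A_{\mathcal D}(I)_{ab}\neq0=A_{\mathcal D'}(J)_{ab}$. So these two entries agree only on a null set.

(ii) The case $I\not\subseteq J$ is immediate from the definitions, and it rules out reproduction. Let $J\supseteq I$. If the two families share a matrix, then $\psi_j=\phi_j$ on $I$, because both equal $\mathrm{Var}(X_j)$. Changing the diagonal on $I$ in both representations gives the inclusion, with $\psi_{J\setminus I}$ unchanged. If the families are disjoint, use compactness and the fact that $\mathcal P(\mathcal D,J)$ is closed in the positive definite cone.

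(iii) The "if" part follows from (A3). Conversely, let $\mathcal D\in\mathcal E$. Each edge on which $\mathcal D$ and $\mathcal D_0$ differ has both or neither endpoint in each $I_k$. Reverse these edges by covered reversals. Reversing $u\to v$ preserves $\theta_u\theta_u^\top+\theta_v\theta_v^\top$ and all other $\theta_j$, hence it preserves $A_{\mathcal D}(I_k)$.

Nodes $u$ and $v$ are unperturbed on the same rows. On these rows, the compatible prior makes the factor of a node $j$ equal to $\mu(\mathrm{pa}(j)\cup\{j\})/\mu(\mathrm{pa}(j))$ for one set function $\mu$ (Geiger and Heckerman, 2002; Peluso and Consonni, 2020). The product of the two factors is therefore preserved as well. ∎

Let $p_m$ be the density of $\log(\chi^2_m/m)$. It is proportional to $\exp\{m(y-e^y)/2\}$ and is unimodal with mode zero. With $\varphi$ the standard normal density, Stirling's formula gives

$$p_m\big(z\sqrt{2/m}\big)=\{1+o(1)\}\sqrt{m/2}\,\varphi(z)\quad\text{uniformly for }|z|\le\ell.\tag{S1}$$

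For a centred Gaussian column with mean square $S$, the likelihood of the log-variance $x$ is proportional to $p_m(\log S-x)$.

### S2 Proofs for Section 3

**Proof of Proposition 3.1.** Let $\widehat\Sigma$ be the entrywise median of the $S_k$. The expected fraction of datasets with $\|Z_k\|>x$ is at most $C/x^2$, and $r/K\to0$. Hence $\|\widehat\Sigma-\Sigma_0\|=O_p(m^{-1/2})$.

By faithfulness, thresholding all partial correlations at $m^{-1/4}$ recovers $[\mathcal D_0]$ with probability tending to one. This settles case 1. The plug-in matrices $\widehat A_{\mathcal D}(J)$ have error $O_p(m^{-1/2})$, and so do the translated families $\widehat{\mathcal P}(\mathcal D,J)$. Also $\|S_k^{-1}-\Omega_k\|\le C\|Z_k\|/\sqrt m$.

*Case 2.* For each $k$, choose $\mathcal D\in[\mathcal D_0]$ and $J$ such that $\widehat A_{\mathcal D}(J)$ is nearest to $S_k^{-1}$ off the diagonal. There are finitely many candidates. By (A3), this recovers the skeleton of $\mathcal D_0^{I_k}$ for all $k$ simultaneously.

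Without a free root, each endpoint $j$ of an undirected edge has a parent $i$ in the essential graph. Then $j\in I_k$ exactly when $i-j$ is missing from that skeleton. These indicators determine $\mathcal E$.

*Case 3.* Put $\tau=(\sqrt m/r)^{1/2}$, so that $\tau\to\infty$ and $\tau\le m^{1/4}$. Let $F_k(\eta)$ be the set of pairs $(\mathcal D,J)$, with $\mathcal D\in[\mathcal D_0]$, for which $S_k^{-1}$ is within $\eta$ of $\widehat{\mathcal P}(\mathcal D,J)$. Let $F_k^*$ be the set of pairs that reproduce $I_k$. Retain dataset $k$ if $F_k(\tau/\sqrt m)=F_k(m^{-1/4})$.

We have $(S_k^{-1})_{jj}=\Omega_{k,jj}\,m/\chi^2_{m-q+1}$, with the chi-square variable independent of the variances. For $j\in I_k$, the entry $\Omega_{k,jj}$ has a bounded density. Conditioning on the chi-square variable gives

$$\sup_a\mathbb P\{|(S_k^{-1})_{jj}-a|\le\eta\}\le C\eta\qquad(j\in I_k).\tag{S2}$$

Apply (S2) with $\eta=2\tau/\sqrt m$ to the active datasets. The union bound is $Cr\tau/\sqrt m=C/\tau\to0$. Together with Lemma S1(ii), this shows that, with probability tending to one,

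$$F_k(\tau/\sqrt m)\subseteq F_k^*\subseteq F_k(m^{-1/4})\qquad\text{for all }k.$$

Every retained dataset therefore reveals $F_k^*$. It also reveals $I_k$, which is the smallest set $J$ occurring in $F_k^*$.

For any single $k$, both inclusions are equalities with probability tending to one. The first is because $\tau\to\infty$. The second follows from Lemma S1(ii) and (S2) with $\eta=2m^{-1/4}$. There are at most $2^q$ distinct targets, so each has a retained representative. Lemma S1(iii) now determines $\mathcal E$. All bounds are uniform over designs. ∎

**Proof of Proposition 3.2.** Choose $\mathcal D\in[\mathcal D_0]$ with $\mathrm{pa}(u)=\emptyset$ and $\mathrm{pa}(v)=\{u\}$. Let $\mathcal D'$ be obtained by reversing $u\to v$. Let $Q$ be the law of the data when the first $r$ datasets have target $\{u,v\}$ and the others are inert. It is the same under $\mathcal D$ and $\mathcal D'$.

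Form $s$ disjoint blocks of $\lfloor r/s\rfloor$ active datasets, and choose one dataset uniformly from each block. In the first family the DAG is $\mathcal D$ and the chosen datasets have target $\{v\}$. In the second the DAG is $\mathcal D'$ and they have target $\{u\}$. In both families $\mathcal E$ orients the edge, because a target contains exactly one of its endpoints. Let $L_u,L_v$ be the likelihood ratios of the two mixtures with respect to $Q$.

Under $\mathcal D$, target $\{v\}$ gives the same law as target $\{u,v\}$ with $\phi_u$ fixed at $\Sigma_{0,uu}$. Put $y=\log(S_{k,uu}/\Sigma_{0,uu})$. The likelihood ratio of one such dataset is

$$\Lambda=p_m(y)\Big/\int p_m(y-x)\,\tilde\nu(x)\,dx,$$

where $\tilde\nu$ is the density of $\log(\phi/\Sigma_{0,uu})$. By assumption, $\tilde\nu\ge c$ on some interval $[-\eta,\eta]$.

If $|y|\le\eta/2$, the denominator is at least $c/2$ for large $m$, while $p_m\le C\sqrt m$. If $|y|>\eta/2$, unimodality bounds the denominator below by $c\eta\,p_m(y)/2$. Thus $\Lambda\le C\sqrt m$, and $\mathbb E_Q\Lambda^2\le C\sqrt m$ because $\mathbb E_Q\Lambda=1$. Independence gives

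$$\mathbb E_QL_u^2=\Big(1+\frac{\mathbb E_Q\Lambda^2-1}{\lfloor r/s\rfloor}\Big)^s\le M:=\exp(Cs^2\sqrt m/r),$$

and the same bound holds for $L_v$.

For any rule, the two average error probabilities sum to at least $\mathbb E_Q\min(L_u,L_v)$. This is at least $1-2\sqrt{M-1}$, which proves the second claim.

Under $Q$, the ratios $L_u$ and $L_v$ are independent, being functions of columns $u$ and $v$ of the active datasets. By the Paley–Zygmund inequality, each exceeds $1/2$ with probability at least $1/(4M)$. The sum of the errors is thus at least $1/(32M^2)$, which proves the first claim. ∎

### S3 Proof of Proposition 4.1

Let $f_{jk}(\theta_j)$ be the conditional likelihood of column $j$ in dataset $k$. Let $\bar f_{jk}$ be its marginal likelihood under an intervention, and $f_k^*$ the true density of the dataset given its variances. Put $w_I=p(I)/p(\emptyset)$ and

$$T_{kI}(\theta)=\frac{\prod_{j\notin I}f_{jk}(\theta_j)\prod_{j\in I}\bar f_{jk}}{f_k^*},\qquad T_k=\sum_Iw_IT_{kI},\qquad M(\mathcal D)=\int\prod_kT_k\,d\pi,$$

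where $\pi$ is the DAG-Wishart prior. Then $p(\mathcal D\mid\boldsymbol X)\propto p(\mathcal D)M(\mathcal D)$. Write $\epsilon=e^{-\beta}=\sqrt{g/m}$, and note that $\beta\asymp\ell$ and $\lambda=4K\epsilon\sqrt\beta$.

**Step 1: likelihood bounds.** Let $\Omega$ be positive definite and $d=\|\Omega-\Omega_k\|$. Its log-likelihood ratio to the truth in dataset $k$ is

$$-\tfrac{\sqrt m}{2}\,\mathrm{tr}\{Z_k(\Omega-\Omega_k)\}-\tfrac m2\sum_i(\mu_i-1-\log\mu_i),$$

where the $\mu_i$ are the eigenvalues of $\Sigma_k\Omega$. The sum is at least $c\min(d^2,d)$. Treating $d\le1$ and $d>1$ separately, we find that the log-likelihood ratio is at most

$$C\|Z_k\|^2-cm\min(d^2,1).\tag{S3}$$

Each $T_{kI}$ is an average of such likelihood ratios, so $T_k\le e^{C\ell}$ for every $\theta$.

Until Step 7, suppose $\Sigma_0\in\mathcal C_{\mathcal D}$. Consider an inert dataset, for which $J_k=\emptyset$, or any dataset if $\mathcal D$ is admissible. Its true density factorizes along $\mathcal D$ into factors $f_{jk}^*$. The corresponding vectors are $\theta_{jk}^*=\theta_j^{\mathcal D}$ for $j\notin J_k$ and $\theta_{jk}^*=e_j/\sqrt{\Sigma_{k,jj}}$ for $j\in J_k$. Define

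$$l_{jk}(\theta_j)=\log\{f_{jk}(\theta_j)/f_{jk}^*\},\qquad B_{jk}=\bar f_{jk}/f_{jk}^*.$$

Apply (S3) with one factor changed. Since $\|aa^\top-bb^\top\|\ge\|a-b\|\,\|a+b\|/\sqrt2$ and the $j$-th entries are positive,

$$l_{jk}\le C\|Z_k\|^2-cm\min(\|\theta_j-\theta_{jk}^*\|^2,1).\tag{S4}$$

For $j\notin J_k$, put $\zeta_j=\sqrt m(\theta_j-\theta_j^{\mathcal D})$ and $x=\theta_{jj}/\theta_{jj}^{\mathcal D}-1$. On $j$ and its parents, $\Sigma_k\theta_j^{\mathcal D}$ agrees with $e_j/\theta_{jj}^{\mathcal D}$. Direct expansion therefore gives

$$l_{jk}=-\zeta_j^\top Z_k\theta_j^{\mathcal D}-\tfrac12\zeta_j^\top S_k\zeta_j-m\{x-\log(1+x)\}.\tag{S5}$$

In particular, $|l_{jk}|\le C(\sqrt\ell\,\|\zeta_j\|+\|\zeta_j\|^2)$ when $\|\zeta_j\|\le\ell^{1/4}$.

**Step 2: the Bayes factor of one target.** If $j\notin J_k\cup\mathrm{so}(\mathcal D)$, every vector $e_j/\sqrt\phi$ is at distance at least $c$ from $\theta_j^{\mathcal D}$. Then (S4) gives $B_{jk}\le e^{-cm}$.

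Otherwise $f_{jk}^*$ is a parentless Gaussian factor. Put $z_{jk}=\sqrt{m/2}\,\log(S_{k,jj}/\Sigma_{k,jj})$, so that $|z_{jk}|\le C\|Z_k\|$. The numerator of $B_{jk}$ is proportional to the convolution of $p_m$ with the prior density of $\log\phi$. Outside any neighbourhood of zero, $p_m$ is exponentially small, whereas $g\ge m^{-C}$. So (S1) yields, uniformly for $|z_{jk}|\le\ell$,

$$B_{jk}=\{1+o(1)\}\sqrt2\,\epsilon\,h(\Sigma_{k,jj})/\varphi(z_{jk}).\tag{S6}$$

For $j\in\mathrm{so}(\mathcal D)\setminus J_k$, let $Y_{jk}=\log(1+\rho B_{jk})\,1\{|z_{jk}|\le\ell\}$. The indicator equals one on $G$. We claim that

$$\mathbb EY_{jk}=\{1+o(1)\}\rho\,h(\Sigma_{0,jj})\,\lambda/K,\qquad \mathbb EY_{jk}^2=O(\epsilon).\tag{S7}$$

Set $\kappa=\sqrt2\rho h(\Sigma_{0,jj})$, $z_*=\sqrt{2\beta}$ and

$$b(z)=\kappa\epsilon/\varphi(z)=\kappa\sqrt{2\pi}\,e^{(z^2-z_*^2)/2}.$$

By (S1) and (S6), up to factors $1+o(1)$,

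$$\mathbb EY_{jk}^i=\kappa\epsilon\int_{-\ell}^{\ell}\frac{\log^i\{1+b(z)\}}{b(z)}\,dz,\qquad i=1,2.$$

For $i=1$, the integrand is at most one and tends to one uniformly on $|z|\le z_*-1$. For $|z|>z_*$ it is at most $b^{-1/2}\le Ce^{-(|z|-z_*)}$. The integral is thus $2z_*\{1+o(1)\}$, and $2z_*\kappa\epsilon=\rho h(\Sigma_{0,jj})\lambda/K$.

For $i=2$, the integrand is at most $C\min(b,b^{-1/2})\le Ce^{-||z|-z_*|}$. This proves (S7).

**Step 3: inert datasets near the truth.** For inert $k$, consider the ratio

$$\sum_Iw_I\prod_{j\in I}B_{jk}\Big/\prod_j(1+\rho B_{jk}).$$

It is the mean of $w_I/\rho^{|I|}$ for a random set $I$ that contains each $j$ independently with probability $\rho B_{jk}/(1+\rho B_{jk})$. The numbers $w_I/\rho^{|I|}$ are fixed and positive, and equal one for $|I|\le1$. The logarithm of the ratio is therefore bounded in absolute value by

$$C\sum_{i\ne j}\min(B_{ik},1)\min(B_{jk},1).$$

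The columns in $\mathrm{so}(\mathcal D)$ are independent, since each equals its own residual. By Step 2, these errors sum over $k$ to $O_p(\lambda^2/K)+o(1)$, and $\lambda/K\to0$. By (S7) and Chebyshev's inequality, using $K\epsilon=o(\lambda)$,

$$\sum_{k\text{ inert}}\log\sum_Iw_I\prod_{j\in I}B_{jk}=\lambda W(\mathcal D)+o_p(1+\lambda).$$

Let $U=\{\theta:\max_j\|\zeta_j\|\le1/\ell\}$. On $U$, (S5) gives $|l_{jk}|\le C\ell^{-1/2}$. Replacing each $B_{jk}$ by $B_{jk}e^{-l_{jk}}$ multiplies each non-negative summand above by $1+o(1)$. Hence, uniformly on $U$,

$$\prod_{k\text{ inert}}T_k=\exp\{\lambda W(\mathcal D)+o_p(1+\lambda)\}\prod_{k\text{ inert}}T_{k\emptyset}.\tag{S8}$$

**Step 4: the complement of $U$.** Since $w_I\le C^{|I|}$,

$$\sum_{k\text{ inert}}\log T_k\le\sum_jH_j,\qquad H_j=\sum_{k\text{ inert}}\log(e^{l_{jk}}+CB_{jk}).$$

Suppose first that $\|\zeta_j\|\le\ell^{1/4}$. Then $e^{-l_{jk}}\le e^{C\ell^{3/4}}=m^{o(1)}$. By Step 2, $\sum_k\log(1+\rho B_{jk})=O_p(Km^{-1/3})$. Use (S5), the bound $\|\sum_kZ_k\|=O_p(\sqrt K)$, and $\log(1+ay)\le a\log(1+y)$ for $a\ge1$. They give, uniformly in this range,

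$$H_j\le O_p(\sqrt K)\|\zeta_j\|-cK\|\zeta_j\|^2+O_p(Km^{-1/4}).$$

If $\|\zeta_j\|>\ell^{1/4}$, then (S4) and Step 2 bound each summand of $H_j$ by $C+C\|Z_k\|^2-c\sqrt\ell$. As $\sum_k\|Z_k\|^2=O_p(K)$, we get $H_j\le-K$ with probability tending to one.

Thus every $H_j$ is at most $o_p(K/\ell^2)$, and $H_j\le-cK/\ell^2$ when $\|\zeta_j\|>1/\ell$. The active datasets add at most $Cr\ell\le CK/\ell^3$. With probability tending to one,

$$\prod_{k\text{ inert}}T_k\le e^{-cK/\ell^2}\quad\text{and}\quad\prod_kT_k\le e^{-cK/\ell^2}\qquad\text{outside }U.\tag{S9}$$

**Step 5: fixed targets.** For admissible $\mathcal D$, define

$$M^*(\mathcal D)=\int\prod_kw_{J_k}T_{kJ_k}\,d\pi=\prod_k\Big(w_{J_k}\prod_{j\in J_k}B_{jk}\Big)\prod_j\int\prod_{k:\,j\notin J_k}e^{l_{jk}}\,d\pi.$$

The $j$-th integral concerns a correctly specified regression with $p=|\mathrm{pa}_{\mathcal D}(j)|$ regressors and $N\sim n$ rows. Its Gram matrix $\Gamma_j$ satisfies $\Gamma_j/N\to(\Sigma_0)_{\mathrm{pa}(j),\mathrm{pa}(j)}$. The conjugate marginal likelihood is, up to a constant factor,

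$$\pi^{-N/2}g^{p+1/2}\,\Gamma\big(\tfrac{N+p+1}2\big)\det(gI+\Gamma_j)^{-1/2}(g+\mathrm{RSS}_g)^{-(N+p+1)/2},$$

where $\pi$ here is the numerical constant and $\Gamma(\cdot)$ the gamma function. The minimized ridge criterion $\mathrm{RSS}_g$ is the residual sum of squares plus $O_p(1)$. The maximized log-likelihood ratio is $O_p(1)$. By Stirling's formula, the logarithm of the $j$-th integral is therefore

$$(p+\tfrac12)\log g-\tfrac{p+1}2\log n+O_p(1).$$

The factors $B_{jk}$ with $j\in I_k$ are the same for $\mathcal D$ and $\mathcal D_0$. By (S6), each remaining factor has logarithm $-\beta+z_{jk}^2/2+O(1)$. Consequently,

$$\log\frac{M^*(\mathcal D)}{M^*(\mathcal D_0)}=-e(\mathcal D)\log(\sqrt n/g)-t(\mathcal D)\{\beta+O_p(1)\}+O_p(1).\tag{S10}$$

For $\mathcal D\in\mathcal E$ the left side is exactly zero, by Lemma S1(iii).

The same calculation shows that, with probability tending to one,

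$$M^*(\mathcal D)\ge e^{-C(r+1)\ell},\qquad e^{-C\ell}\le\int\prod_{k\text{ inert}}T_{k\emptyset}\,d\pi\le e^{C\ell}.\tag{S11}$$

The second statement does not require admissibility. Since $(r+1)\ell=o(K/\ell^2)$, the bound (S9) shows that the complement of $U$ contributes negligibly to these integrals.

**Step 6: active datasets and part (a).** Let $\mathcal D$ be admissible and $k$ active. Then

$$1\le\frac{T_k}{w_{J_k}T_{kJ_k}}\le\prod_{j\notin J_k}(1+CB_{jk}e^{-l_{jk}})\prod_{j\in J_k}(1+Ce^{l_{jk}}/B_{jk}).$$

On $U$, the logarithms of the first products sum over active $k$ to $O_p(r\lambda/K)+o(1)$, by Step 2. This is $o_p(1)$, because $\lambda/K\le C\sqrt{\ell/m}$.

For the second products, fix a large constant $C_1$. We claim that, with probability tending to one,

$$\|\theta_j^{\mathcal D}-\theta_{jk}^*\|\ge C_1\sqrt{\ell/m}\qquad\text{for all active }k\text{ and }j\in J_k.$$

For $j\in I_k$, (A2) bounds the total failure probability by $O(r\sqrt{\ell/m})=o(1)$. For $j\in J_k\setminus I_k$, the vector $\theta_{jk}^*$ takes finitely many values, by Lemma S1(ii). It differs from $\theta_j^{\mathcal D}$, since otherwise $j$ could be removed from $J_k$. This proves the claim.

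Now (S4) and $B_{jk}\ge c\epsilon$ give $e^{l_{jk}}/B_{jk}\le1/m$ on $U$, if $C_1$ is large enough. The second products thus contribute $O(r/m)=o(1)$ to the logarithm. Combining this with (S8), (S9) and (S11),

$$\log M(\mathcal D)=\log M^*(\mathcal D)+\lambda W(\mathcal D)+o_p(1+\lambda).\tag{S12}$$

Equations (S10) and (S12) prove (a).

**Step 7: parts (b) and (c).** Let $\Sigma_0\in\mathcal C_{\mathcal D}$. On $U$, each active dataset satisfies $e^{-Cm}\le T_{k\emptyset}\le T_k\le e^{C\ell}$. With (S8), (S9) and (S11), this gives the expansion in (b).

If $\mathcal D$ is inadmissible, choose $k$ such that no $(\mathcal D,J)$ reproduces $I_k$. Let $\xi$ be the smaller of one and the distance from $\Omega_k$ to $\bigcup_J\mathcal P(\mathcal D,J)$. By Lemma S1(ii) and (A2), $1/\xi=O_p(1)$. Moving $\theta$ within $U$ shifts these families by $O(m^{-1/2})$. So (S3) gives $T_k\le e^{C\ell-cm\xi^2}$ on $U$, with probability tending to one. Therefore

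$$M(\mathcal D)\le\exp\{O_p(\lambda+(r+1)\ell)-cm\xi^2\}+e^{-cK/\ell^2}.$$

When $\lambda=o(m)$, this is negligible compared with $M(\mathcal D_0)\ge M^*(\mathcal D_0)\ge e^{-C(r+1)\ell}$. This completes (b).

Finally, let $\Sigma_0\notin\mathcal C_{\mathcal D}$. Every post-intervention law under $\mathcal D$ is Markov with respect to $\mathcal D$. The precision matrices of such laws form a closed subset of the positive definite cone, and so stay at distance at least $c$ from $\Sigma_0^{-1}$. By (S3), $M(\mathcal D)\le e^{CK\ell-cm(K-r)}$, which proves (c). ∎

### S4 Proofs of Propositions 4.2 and 4.3

**Proof of Proposition 4.2.** By faithfulness, $\Sigma_0\in\mathcal C_{\mathcal D}$ implies that the skeleton of $\mathcal D$ contains that of $\mathcal D_0$. It also implies $e(\mathcal D)=0$ only if $\mathcal D\in[\mathcal D_0]$. By Lemma S1(iii), an admissible $\mathcal D\notin\mathcal E$ thus has $e(\mathcal D)\ge1$ or $t(\mathcal D)\ge1$, and pays a penalty of at least $c\ell$ in Proposition 4.1(a).

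There are finitely many DAGs, so all statements about the graph follow by comparing terms in Proposition 4.1. For $\mathcal D\in\mathcal E$, the posterior probability of the true targets given $\mathcal D$ is $M^*(\mathcal D)/M(\mathcal D)$. By (S12), it tends to one when $\lambda\to0$. ∎

**Proof of Proposition 4.3.** The distribution is faithful to $\mathcal D_0$, and $[\mathcal D_0]=\{\mathcal D_0\}$. The off-diagonal part of $A_{\mathcal D_0}(I)$ vanishes exactly when $q\in I$, so (A3) holds. Also $\Sigma_{0,qq}=1$.

Let $\Sigma_0\in\mathcal C_{\mathcal D}$. By (1),

$$q\notin\mathrm{so}(\mathcal D)\ \Rightarrow\ W(\mathcal D)\le\frac{\rho}{2\sqrt{2\pi}},\qquad q\in\mathrm{so}(\mathcal D)\ \Rightarrow\ W(\mathcal D)\ge\frac{\rho\,e^{-1/2}}{\sqrt{2\pi}}.$$

The second bound exceeds the first, and any complete DAG with source $q$ satisfies it.

If $r=0$, all these DAGs are admissible with $t(\mathcal D)=0$, and their edge penalties are $O(\ell)$. Proposition 4.1(a) and (c) then show that the posterior concentrates on $\{q\in\mathrm{so}(\mathcal D)\}$ when $\lambda\ge C\ell$. In the other case the same follows from Proposition 4.2(4).

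Node $q$ is correlated with every other node. So $q\in\mathrm{so}(\mathcal D)$ forces it to have no parents, and hence $q\to j$ for all $j<q$. If two nodes $i,j<q$ were non-adjacent in $\mathcal D$, they would be independent given the parents of the later one in a topological order. That parent set contains $q$. But $X_i$ and $X_j$ are dependent given any set containing their common child $q$. Therefore $\mathcal D$ is complete. ∎
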